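# Dirichlet Stochastic Search and the Minimax Cost of High-Dimensional Concave Resource Allocation by Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $S$ budgets is to be divided among $Q$ activities so as to maximize a Lipschitz concave function of the $d=SQ$ shares. The function is observed through $T$ simulation runs of bounded variance at feasible points. We give a model-based search with Dirichlet sampling, bound its error, and prove lower bounds that hold for all algorithms. With independent noise and $T\le d^3$, the bounds agree up to absolute constants for every known concave modulus of smoothness. For one budget, the minimax error has order $(d/T)^{1/3}$ for Lipschitz gradients and $d\le T\le d^{11/2}$. Without smoothness it has order $(d^2/T)^{1/4}$ for $d^2\le T\le d^3$. We also treat common random numbers whose paired differences have variance at most $(\text{distance})^\beta$, $0<\beta\le2$. For Lipschitz gradients and $T\le d^{\min\{4,5-\beta\}}$, they improve the minimax order only if $\beta>1$, however seeds are reused, and the search is again optimal.

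**Keywords:** simulation optimization • model-based optimization • resource allocation • common random numbers • minimax rates

## 1. Introduction

Shelf space, transmission power and service capacity often have to be divided among many uses whose joint return can only be simulated. The number of decision variables is large, and the simulator may be undefined at infeasible allocations. We ask how many runs such a problem requires, and which method needs no more than that.

Model-based methods alternate between sampling from a parameterized distribution and improving its parameter. Building on Zhou and Hu (2014), Zhou and Bhatnagar (2018) make the second step a preconditioned gradient step, and call the method GASSO. For allocation problems they recommend the Dirichlet family, whose samples are always feasible. They also report that common random numbers (CRN) help in their experiments. Their theory concerns asymptotic convergence to equilibria, with the number of replications per candidate growing without bound. It gives no rate.

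Finite-sample results for concave objectives fall into four groups.

1. One-point smoothing reaches accuracy $\varepsilon$ in order $\varepsilon^{-4}$ runs, or $\varepsilon^{-3}$ for smooth objectives, with bounds at least quadratic in $d$ (Flaxman et al. 2005, Saha and Tewari 2011).
2. Second-order bandit methods need $\tilde O(d^3/\varepsilon^2)$ runs (Lattimore and György 2023, Bakhtiari et al. 2026).
3. With Lipschitz sample paths and two runs per seed, $O(d\log d/\varepsilon^2)$ runs suffice on a simplex (Akhavan et al. 2022; see also Duchi et al. 2015).
4. Lam and Zhang (2021), Zrnic and Mazumdar (2022) and Achddou et al. (2022) design methods whose queries stay in the simplex. The first two regress the output on Dirichlet perturbations and are the closest precursors of our estimator.

To our knowledge, the minimax cost of the allocation problem was not known. We determine it in the high-dimensional ranges stated in the abstract. For Lipschitz gradients and one budget, the cost under independent noise is $\Theta(d/\varepsilon^3)$ for small $\varepsilon\ge d^{-3/2}$. The optimum is attained by the sampling family that Zhou and Bhatnagar recommend, with two runs per iteration and no replications. We change their gradient estimator and preconditioner, and fix the concentration of the distribution in advance. We make no claim about unmodified GASSO.

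Several tools are borrowed. The square-root preconditioner is that of Audibert and Bubeck (2009), and offsetting a bias by a bonus goes back to Auer et al. (2002). Our first lower bound adapts the Bernoulli-prior argument of Arias-Castro et al. (2013). Our second hides a linear signal in a tube around an unknown subspace. We credit that idea to Rajaraman (2026), cited from memory, who uses it for Lipschitz objectives on the Euclidean ball. The construction here must also defeat sparse queries and respect an arbitrary modulus of smoothness.

Section 2 develops the estimator, and Section 3 states the algorithm. Section 4 gives the main results and proves the upper bound. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Main Idea and Algorithm Development

Let $S\ge1$, $Q\ge2$ and $d=SQ$. The problem is

$$
H^*=\max_{x\in\mathcal X}H(x),\qquad \mathcal X=\Big\{x\in\mathbb R_+^{S\times Q}:\ \sum_q x_{sq}=1\text{ for every }s\Big\}.
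$$

An inequality budget is covered by letting one activity stand for unused capacity. We write $x_s$ for the $s$th row of $x$. Distance is the fraction of all resources that is reallocated:

$$
\|x-y\|=\frac1{2S}\sum_{s,q}|x_{sq}-y_{sq}|\in[0,1].
$$

Fix a continuous, concave, nondecreasing function $\omega:[0,1]\to[0,2]$. Derivatives are taken within the affine hull of $\mathcal X$.

**Assumption 1.** $H$ is concave and $|H(x)-H(y)|\le\|x-y\|$. At every relative interior point $x$ where $H$ is differentiable,

$$
H(y)\ge H(x)+\nabla H(x)^\top(y-x)-\|y-x\|\,\omega(\|y-x\|)\qquad\text{for all }y\in\mathcal X. \tag{1}
$$

The choice $\omega(r)=r$ describes Lipschitz gradients, and $\omega(r)=r^\nu$ describes Hölder gradients. For $\omega\equiv2$, condition (1) is automatic. For $t\in(0,1]$, concavity and monotonicity give

$$
\omega(t)\min\{1,r/t\}\le\omega(r)\le\omega(t)\max\{1,r/t\}. \tag{2}
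$$

**Assumption 2.** One of the following holds.

* *Independent noise.* A run at $x$ returns a fresh observation with mean $H(x)$ and variance at most $1/2$. Set $\kappa=1$.
* *CRN with exponent $\beta\in(0,2]$.* There are unobserved i.i.d. seeds $\xi^1,\xi^2,\dots$. A run specifies $x$ and a label $j$, new or old, and returns $h(x,\xi^j)$. This has mean $H(x)$ and variance at most $1/2$, and $\operatorname{Var}[h(x,\xi)-h(y,\xi)]\le\|x-y\|^\beta$. Set $\kappa=\min\{1,2-\beta\}$.

Lipschitz sample paths correspond to $\beta=2$. Sample paths with jumps typically have $\beta=1$.

An algorithm chooses $T$ runs in $\mathcal X$ adaptively, possibly at random, and returns $\hat x\in\mathcal X$. The *minimax error* $\mathcal E(T)$ is the infimum over algorithms of the supremum of $E[H^*-H(\hat x)]$ over problems satisfying Assumptions 1 and 2. The modulus and the noise model are known to the algorithm.

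### 2.1. Main Idea

Let $f(x;\theta)\propto\prod_{s,q}x_{sq}^{\theta_{sq}-1}$ be a product of Dirichlet densities, and let $L(\theta)=\int H(x)f(x;\theta)\,dx$. Write $\theta=\gamma p$, where $p\in\mathcal X$ is the mean and $\gamma\ge1$ is the concentration.

The usual estimator of $\partial L/\partial\theta_{sq}$ multiplies the output by the score $\ln X_{sq}-E\ln X_{sq}$. At uniform $p$, this score has variance at least $(Q^2-1)/\gamma^2$. For $\gamma\ll Q$, most of the variance comes from shares too small to affect $H$.

We instead estimate the effect of raising $\theta_{sq}$ by a full unit. The corresponding likelihood ratio is $X_{sq}/p_{sq}$, whose variance at uniform $p$ is only $(Q-1)/(\gamma+1)$. A unit shift also amounts to a short random step toward a vertex, as in the Frank–Wolfe method. Concavity therefore links these finite differences to the global optimality gap.

### 2.2. Formal Development

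For real $n\ge S$, define

$$
b(n)=\min\Big\{\omega(1/n),\ \sqrt{d/n}\;\omega\big(1/\sqrt{nd}\big)\Big\}. \tag{3}
$$

This function is continuous, nonincreasing, and tends to zero.

Let $\gamma=n/S$, let $p\in\mathcal X$ have positive entries, and draw $X\sim f(\cdot;\gamma p)$. Let $X^{sq}(t)$ be $X$ with row $s$ replaced by $(1-t)X_s+te_q$. Let $B\sim\mathrm{Beta}(1,\gamma)$ be independent of $X$. Put

$$
G_{sq}=(\gamma+1)\,[L(\gamma p+e_{sq})-L(\gamma p)],\qquad D_{sq}(x)=\nabla_{x_s}H(x)^\top(e_q-x_s).
$$

A concave function is differentiable almost everywhere, so $D_{sq}(X)$ is defined almost surely. For $y\in\mathcal X$,

$$
\sum_{s,q}y_{sq}D_{sq}(X)=\nabla H(X)^\top(y-X)\ge H(y)-H(X). \tag{4}
$$

**Proposition 1.** *Under Assumption 1, for all $s$ and $q$:*

(a) $G_{sq}=(\gamma+1)E[H(X)(X_{sq}/p_{sq}-1)]=(\gamma+1)E[H(X^{sq}(B))-H(X)]$;

(b) $\sum_q p_{sq}G_{sq}=0$;

(c) $G_{sq}\ge E D_{sq}(X)-\dfrac{b(n)}S\Big(9+\dfrac6{\sqrt{Qp_{sq}}}\Big)$.

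**Proof.** Part (a) follows from two classical facts (see Sethuraman 1994). First, $f(x;\gamma p+e_{sq})=f(x;\gamma p)\,x_{sq}/p_{sq}$. Second, $X^{sq}(B)$ has this density. To see the second fact, write $X_s$ as a normalized vector of independent gamma variables and add a unit exponential to its $q$th entry. Part (b) follows from (a), since $\sum_q(X_{sq}-p_{sq})=0$.

For (c), we treat the two terms of (3) in turn. Since $\|X^{sq}(B)-X\|\le B/S$, condition (1) gives

$$
H(X^{sq}(B))-H(X)\ge B\,D_{sq}(X)-(B/S)\,\omega(B/S).
$$

We have $(\gamma+1)EB=1$ and $(\gamma+1)EB^2=2/(\gamma+2)$. Jensen's inequality for the size-biased law of $B$, followed by (2), yields

$$
G_{sq}\ge ED_{sq}(X)-\frac1S\,\omega\Big(\frac2{(\gamma+2)S}\Big)\ge ED_{sq}(X)-\frac2S\,\omega(1/n). \tag{5}
$$

Next, $P(B>t)=(1-t)^\gamma$, and $\frac d{dt}H(X^{sq}(t))=D_{sq}(X^{sq}(t))/(1-t)$ almost everywhere. Hence

$$
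G_{sq}=(\gamma+1)\int_0^1(1-t)^{\gamma-1}ED_{sq}(X^{sq}(t))\,dt=\frac{\gamma+1}{\gamma}E\Big[D_{sq}(X)\frac{X_{sq}}{p_{sq}}\Big].
$$

Write $U=X_{sq}$ and $X_s=(1-U)V+Ue_q$. The beta variable $U$ is independent of $V$ and of the other rows. Let $\phi(u)$ be the value of $H$ when $U$ is replaced by $u$, so that $D_{sq}(X)=(1-U)\phi'(U)$.

Set $Z=(\gamma+1)U/(\gamma p_{sq})-1$. From $\operatorname{Var}U=p_{sq}(1-p_{sq})/(\gamma+1)$ and $\gamma\ge 1$ we get

$$
E[(1-U)Z]=0,\qquad (EZ^2)^{1/2}\le 3/\sqrt{\gamma p_{sq}}.
$$

For an independent copy $U'$ of $U$, it follows that

$$
G_{sq}-ED_{sq}(X)=E\big[(1-U)Z\,(\phi'(U)-\phi'(U'))\big].
$$

Adding (1) at the two points gives $|\phi'(U)-\phi'(U')|\le\frac2S\omega(|U-U'|/S)$. Let $t_0=1/\sqrt{nd}=1/(S\sqrt{\gamma Q})$. By (2), the $L^2$ norm of $\omega(|U-U'|/S)$ is at most $\omega(t_0)(1+\sqrt{2Qp_{sq}})$. The Cauchy–Schwarz inequality and $Q/\gamma=d/n$ give

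$$
|G_{sq}-ED_{sq}(X)|\le\frac6S\sqrt{\frac dn}\,\omega(t_0)\Big(\frac1{\sqrt{Qp_{sq}}}+\sqrt2\Big). \tag{6}
$$

Inequalities (5) and (6) prove (c). □

## 3. Algorithm: Unit-Shift Dirichlet Search

Each expression in Proposition 1(a) provides an estimator. The first varies all shares at once. The second compares two nearby allocations, and is used when CRN is effective.

**Algorithm 1.**

1. *Initialization.* Choose $K\ge8$ and $n\ge S$. Set $\gamma=n/S$, $\eta=\frac14\sqrt{S/(n^\kappa K)}$ and $p^1_{sq}=1/Q$. Perform steps 2–4 for $k=1,\dots,K$, writing $p=p^k$.

2. *Sampling.* Draw $X\sim f(\cdot;\gamma p)$.

3. *Estimation.* Make two runs, on one new common seed if CRN is available. Denote the outputs by $\hat H$.

   With independent noise or $\beta\le1$, draw an independent copy $X'$ of $X$ and set
   $$g_{sq}=(\gamma+1)\,[\hat H(X)-\hat H(X')]\,(X_{sq}/p_{sq}-1).$$

   With $\beta>1$, draw one pair $(s,q)$ with probability $p_{sq}/S$, draw $B\sim\mathrm{Beta}(1,\gamma)$, and set
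   $$g_{sq}=S(\gamma+1)\,[\hat H(X^{sq}(B))-\hat H(X)]/p_{sq}.$$
   In this case all other entries of $g$ are zero.

4. *Updating.* Set
   $$w_{sq}=\min\{\eta\sqrt{p_{sq}}\,g_{sq},\tfrac14\}+\frac2K,\qquad p^{k+1}_{sq}=\Big(\frac{1-w_{sq}}{\sqrt{p_{sq}}}+\mu_s\Big)^{-2}.$$
   Here $\mu_s$ makes every bracket in row $s$ positive and makes the row sum to one.

5. *Output.* Return $\hat x=\frac1K\sum_{k=1}^Kp^k$.

The number $\mu_s$ exists and is unique, because the row sum decreases continuously from $\infty$ to $0$ over the admissible values. Truncation lets us work with second moments only. The term $2/K$ offsets both the truncation bias and the $p$-dependent error in Proposition 1(c).

**Lemma 1.** *Conditionally on the past, $Eg_{sq}=G_{sq}$ and $Eg_{sq}^2\le 8n^\kappa/(Sp_{sq})$.*

**Proof.** The means follow from Proposition 1(a).

For the first estimator, the output difference has second moment at most $2$ given $X$ and $X'$. Thus $Eg_{sq}^2\le2(\gamma+1)/p_{sq}\le4n/(Sp_{sq})$.

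For the second, the difference has conditional second moment at most $2(B/S)^\beta$. Also $EB^\beta\le(EB^2)^{\beta/2}\le2(\gamma+1)^{-\beta}$. Thus $Eg_{sq}^2\le4[S(\gamma+1)]^{2-\beta}/(Sp_{sq})$, and $S(\gamma+1)\le2n$ completes the proof. □

## 4. Main Convergence Results

Define

$$
n_T=\min\big\{n\ge S:\ b(n)\le\sqrt{dn^\kappa/T}\big\},\qquad R_T(n)=\min\big\{1,\sqrt{dn^\kappa/T}\big\}.
$$

**Theorem 1.** *Under Assumptions 1 and 2, if $b(n)\le\sqrt{dn^\kappa/K}$, then Algorithm 1 satisfies*

$$
E[H^*-H(\hat x)]\le41\sqrt{dn^\kappa/K}.
$$

*Consequently, $\mathcal E(T)\le60\,R_T(n_T)$ for every $T\ge1$.*

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $S$, $Q$ and $\omega$:*

(i) *in either noise model, $\mathcal E(T)\ge c\,R_T(\min\{n_T,d\})$ for every $T\ge1$;*

(ii) *with independent noise, $\mathcal E(T)\ge c\,R_T(\min\{n_T,d^{3/2}\})$ for $1\le T\le e^d$.*

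Theorem 2 is proved in Section 5.

**Proof of Theorem 1.** Let $A=\sqrt{dn^\kappa/K}$, so that $\eta A=S\sqrt Q/(4K)$. Let $x^*$ be a maximizer of $H$. Fix an iteration and a row, drop their indices, and write $p^+$ for the updated row. Define

$$
\Phi(y,p)=\sum_q\frac{(\sqrt{y_q}-\sqrt{p_q})^2}{\sqrt{p_q}}.
$$

This is nonnegative, and is at most $2\sqrt Q$ when $p$ is uniform.

The update says that $p_q^{-1/2}-(p_q^+)^{-1/2}=w_q/\sqrt{p_q}-\mu$. With $t_q=\sqrt{p_q^+/p_q}-1$, direct expansion gives

$$
\sum_q\frac{w_q}{\sqrt{p_q}}(x_q^*-p_q)=\Phi(x^*,p)-\Phi(x^*,p^+)+\sum_q\sqrt{p_q}\,\big[2w_qt_q-(1-w_q)t_q^2\big]. \tag{7}
$$

Since $w_q\le1/2$, the last bracket is at most $w_q^2/(1-w_q)\le2w_q^2$.

Condition on the past. Lemma 1 gives $E(\eta\sqrt{p_q}\,g_q)^2\le1/(2K)$. Using $v-v^2\le\min\{v,\frac14\}\le v$ and $K\ge8$, we obtain

$$
\eta\sqrt{p_q}\,G_q+\frac3{2K}\le Ew_q\le\eta\sqrt{p_q}\,G_q+\frac2K,\qquad Ew_q^2\le\frac2K.
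$$

The hypothesis $b(n)\le A$ implies $6\eta b(n)/(S\sqrt Q)\le3/(2K)$. Parts (c) and (b) of Proposition 1 therefore give

$$
\frac{Ew_q}{\sqrt{p_q}}\ge\eta\Big(ED_q(X)-\frac{9A}S\Big),\qquad \sum_q\sqrt{p_q}\,Ew_q\le\frac{2\sqrt Q}K.
$$

Substituting into (7),

$$
\eta\Big(\sum_qx_q^*\,ED_q(X)-\frac{9A}S\Big)\le\Phi(x^*,p)-E\Phi(x^*,p^+)+\frac{6\sqrt Q}K.
$$

Now sum over rows and iterations, take expectations, and apply (4):

$$
\frac1K\sum_{k=1}^KE[H^*-L(\gamma p^k)]\le9A+\frac{8S\sqrt Q}{\eta K}=41A.
$$

By Jensen's inequality, $H(\hat x)\ge\frac1K\sum_kH(p^k)\ge\frac1K\sum_kL(\gamma p^k)$. This proves the first claim.

For $T\ge16$, take $K=\lfloor T/2\rfloor$ and $n=n_T$, and note that $41\sqrt{T/K}\le60$. The cases $T<16$ and $R_T(n_T)=1$ are trivial, because the error never exceeds one. □

**Corollary 1.** *Up to absolute constants, $\mathcal E(T)$ equals $R_T(n_T)$ for every modulus $\omega$ in each of these cases:*

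* *independent noise and $T\le d^3$;*
* *either noise model and $n_T\le d$;*
* *CRN with $\beta=2$.*

*Moreover, $\mathcal E(T)$ has the following orders, each capped at one.*

| Modulus | Noise | Minimax error | Range |
|---|---|---|---|
| $\omega(r)=r$ | independent | $(d/T)^{1/3}+(dS/T)^{1/2}$ | $T\le d^{11/2}$ |
| $\omega(r)=r$ | CRN, $\beta\le1$ | $(d/T)^{1/3}+(dS/T)^{1/2}$ | $T\le d^4$ |
| $\omega(r)=r$ | CRN, $1<\beta<2$ | $(d/T)^{1/(4-\beta)}+(dS^{2-\beta}/T)^{1/2}$ | $T\le d^{5-\beta}$ |
| $\omega\equiv2$ | independent | $(d^2/T)^{1/4}$ | $T\le d^3$ |
| any | CRN, $\beta=2$ | $(d/T)^{1/2}$ | all $T$ |

**Proof.** If $n_T\le d$ or $\kappa=0$, Theorems 1 and 2(i) match.

For $\kappa=1$, the bound $b(n)\le2\sqrt{d/n}$ gives $n_T\le\max\{S,2\sqrt T\}$. This is at most $2d^{3/2}$ when $T\le d^3$, so Theorem 2(ii) matches under independent noise.

For $\omega(r)=r$, we have $b(n)=1/n$ and $n_T=\max\{S,(T/d)^{1/(2+\kappa)}\}$. This gives the first three rows. For $\omega\equiv2$ and $\kappa=1$, we have $n_T=2\sqrt T$ when $T\ge d^2/4$, and $R_T(n_T)=1$ otherwise.

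Where Theorem 2(ii) is used, the condition $T\le e^d$ can fail only for bounded $d$. In that case Theorem 2(i) suffices. □

**Remark 1.** In fixed dimension, CRN improves the rate of finite-difference stochastic approximation even for discontinuous sample paths (L'Ecuyer and Yin 1998). The first two rows show that this gain disappears in the worst case for high-dimensional allocation. Theorem 2(i) allows unlimited reuse of seeds, so it also covers sample average approximation carried out through simulation runs.

**Remark 2 (parameter choice).** For one budget, a Lipschitz gradient and independent noise, the prescribed concentration is $\gamma=\max\{1,(T/Q)^{1/3}\}$. The average Dirichlet parameter is therefore below one until $T$ reaches $Q^4$. For $T\ll Q^4$, each candidate spends most of its budget on a small fraction of the activities.

## 5. Hard Problems: Proof of Theorem 2

In each part we place a prior on problems and bound the average error. We may therefore fix the algorithm's internal randomness. Let $x^t$ and $Y_t$ be the $t$th query and output, and let $Y=(Y_1,\dots,Y_T)$. The definition of $n_T$ and continuity give

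$$
b(n)\ge\sqrt{dn^\kappa/T}\qquad\text{if }n_T>S\text{ and }S\le n\le n_T. \tag{8}
$$

### 5.1. Many Small Opportunities: Part (i)

Let $a=\min\{\lfloor n_T/S\rfloor,\lfloor Q/2\rfloor\}$ and $n=Sa$. Then $n\ge\min\{n_T,d\}/3$. Put $\delta=R_T(n)/9$. It suffices to show that the average error is at least $\delta/50$.

Define $\varphi(t)=t$ on $[0,1]$, $\varphi(t)=t-(t-1)^2/2$ on $[1,2]$, and $\varphi(t)=3/2$ for $t\ge2$. Index the pairs $(s,q)$ by $i$. Let the $v_i$ be independent Bernoulli variables with mean $\pi_0=a/(8Q)\le1/16$, and set

$$
H_v(x)=\frac\delta n\sum_iv_i\,\varphi(ax_i).
$$

In the independent model, add $N(0,1/2)$ noise. In the CRN model, use

$$
h(x,\xi)=\sum_i\Big(\frac\delta nv_i+\sigma\xi_i\Big)\varphi(ax_i),\qquad \xi\sim N(0,I_d),\qquad\sigma^2=\frac{n^{\kappa-2}}4.
$$

*Admissibility.* Let $r=\|x-y\|$, so that $\sum_ia|x_i-y_i|=2nr$. The function $H_v$ is concave and $2\delta$-Lipschitz.

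If $a=1$, then $H_v$ is linear and (1) holds. If $a\ge2$, then (8) gives $2\delta\le\omega(1/n)$. The derivative $\varphi'$ is $1$-Lipschitz with values in $[0,1]$, so the first-order remainder of $H_v$ is at most $2\delta r\min\{nr,1\}$. By (2), this is at most $r\omega(r)$.

For the CRN noise,

$$
\operatorname{Var}[h(x,\xi)-h(y,\xi)]\le\sigma^2\min\{3nr,4n^2r^2\}\le r^{2-\kappa}\le r^\beta.
$$

Also $\sum_i\varphi(ax_i)^2\le3n/2$, so $\operatorname{Var}h(x,\xi)\le3/8$.

*Information.* Let $\mathrm{KL}_i$ be the relative entropy of the law of $Y$ given $v_i=0$ with respect to its law given $v_i=1$.

Under CRN, a run on seed $j$ is a linear measurement of $(\delta/n)v+\sigma\xi^j$. Orthogonalize its coefficient vector against those already used on that seed, and normalize it to a unit vector $o_t$. If nothing remains, the output is determined by the past, and we put $o_t=0$. Otherwise, given $v$ and the past, the run is equivalent to one observation from $N((\delta/n)\,o_t^\top v,\sigma^2)$.

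Convexity and the chain rule for relative entropy give

$$
\mathrm{KL}_i\le2\delta^2n^{-\kappa}\,E\Big[\sum_to_{t,i}^2\ \Big|\ v_i=0\Big].
$$

Conditioning on $v_i=0$ inflates a nonnegative expectation by a factor of at most $16/15$. Since $\sum_io_{t,i}^2\le1$,

$$
\sum_i\mathrm{KL}_i\le\frac{32}{15}\,\frac{\delta^2T}{n^\kappa}. \tag{9}
$$

Under independent noise, run $t$ contributes $(\delta/n)^2\varphi(ax_i^t)^2$ to the chain rule for coordinate $i$. These terms sum over $i$ to at most $3\delta^2/(2n)$, so (9) holds again.

By Pinsker's and Jensen's inequalities, the corresponding total variation distances have average at most $\frac19\sqrt{16/15}<0.115$.

*Error.* We have $\delta\pi_0/n=\delta/(8d)$, $\varphi(t)\le\min\{t,3/2\}$ and $\sum_ia\hat x_i=n\le d/2$. Therefore

$$
EH_v(\hat x)=\frac\delta{8d}\sum_iE[\varphi(a\hat x_i)\mid v_i=1]\le\frac\delta8\Big(\frac8{15}+\frac32\cdot0.115\Big).
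$$

Let $N_s=\sum_qv_{sq}$. Giving share $1/a$ to $\min\{N_s,a\}$ profitable activities in each row shows that $H_v^*\ge(\delta/n)\sum_s\min\{N_s,a\}$. Since $\min\{N,a\}\ge N-N(N-1)/a$, we get $EH_v^*\ge\frac\delta8\cdot\frac78$. The difference between the two bounds exceeds $\delta/50$. □

### 5.2. Hidden Balance Conditions: Part (ii)

Now let $n=\min\{n_T,d^{3/2}\}$ and $\rho=\sqrt{d/n}$. We will choose small absolute constants $\rho_0$ and $c_1$. The letter $C$ denotes absolute constants that do not depend on them.

If $\rho\ge\rho_0$, part (i) gives the claim. So assume $d^{-1/4}\le\rho<\rho_0$, which also forces $d$ to be large. Put $\alpha=c_1\sqrt{dn/T}/\rho$. By (8) and (3),

$$
\alpha\le c_1\omega(\rho/d),\qquad T\alpha^2\rho^4=c_1^2d^2,\qquad T\alpha^2\le c_1^2d^3. \tag{10}
$$

We show that the average error is at least $\alpha\rho/24$, which proves (ii).

**Step 1: Construction.** Let $m=\lfloor S\lfloor Q/2\rfloor/2\rfloor$, so that $d/7\le m\le d/4$. Choose $2m$ disjoint pairs of coordinates, each pair within one row. For each pair, record $Q/2$ times the difference of its two shares. This defines a linear map $z(x)=(z',z'')\in\mathbb R^m\times\mathbb R^m$, and $z(\mathcal X)\supseteq[-1,1]^{2m}$.

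Write $|\cdot|$ for the Euclidean norm, and set

$$
[v]_1=\frac1m\sum_j|v_j|,\qquad [v]_2=\frac{|v|}{\sqrt m},\qquad\langle u,y\rangle=\frac{u^\top y}m.
$$

Then $[z(x)-z(\tilde x)]_1\le(d/m)\|x-\tilde x\|$.

Draw $u\sim N(0,I_m)$. Independently, let $W=\Gamma/\sqrt m$, where $\Gamma$ is an $m\times m$ standard Gaussian matrix. Define $\psi(t)=0$ for $t\le0$, $\psi(t)=t^2/(2\rho)$ on $[0,\rho]$, and $\psi(t)=t-\rho/2$ for $t\ge\rho$. For $y\in[-1,1]^m$, let

$$
\Psi(z,y)=\frac1m\sum_{j=1}^m\big\{\psi(|z'_j-y_j|)+\psi(|z''_j-(Wy)_j|)\big\},\qquad \ell(y)=\rho\,(4-\langle u,y\rangle).
$$

The objective is

$$
H(x)=-\alpha\min_{y\in[-1,1]^m}F(z(x),y),\qquad F=\ell+\psi(\Psi-\ell).
$$

The outputs are $Y_t=H(x^t)+\zeta_t$, with independent $\zeta_t\sim N(0,1/2)$. The definitions give

$$
\max\{\ell,\Psi-\rho/2\}\le F\le\max\{\ell,\Psi\},\qquad \Psi\ge[z'-y]_1+[z''-Wy]_1-\rho. \tag{11}
$$

We check Assumption 1. The function $F$ is jointly convex in $(z,y)$, so $H$ is concave. It is $1$-Lipschitz in $z$ for $[\cdot]_1$, so $H$ is $7\alpha$-Lipschitz.

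Fix $y$ and consider a displacement of $z$ of size $R$ in $[\cdot]_1$. The first-order remainder of $\Psi$ is at most $R\min\{mR/(2\rho),2\}$. The outer $\psi$ adds at most $R\min\{R/(2\rho),1\}$.

Now take $y$ to be a minimizer at $x$. Then $-\alpha F(z(\cdot),y)$ is a $C^1$ minorant of $H$ that touches it at $x$. Its remainder at distance $r$ is at most $21\alpha r\min\{dr/\rho,1\}$. By (2) and (10), Assumption 1 holds for every $(u,W)$ once $c_1\le1/21$.

**Step 2: Few directions of the tube are found.** For the query $z_t=z(x^t)$, define the finite set

$$
\mathcal Y_t=\{y\in\rho\mathbb Z^m:\ [z_t'-y]_1+[z_t''-Wy]_1\le10\rho\}.
$$

Let $\Lambda=1276e^9$. Starting from $V_0=\{0\}$, build subspaces $V_t\supseteq V_{t-1}$ as follows. Scan $\mathcal Y_t$ in lexicographic order, and adjoin each point whose $[\cdot]_2$-distance from the current subspace exceeds $\Lambda\rho$.

The subspace $V_t$ is determined by $(W,Y_1,\dots,Y_{t-1})$. Every point of $\mathcal Y_t$ lies within $\Lambda\rho$ of it. Let $J=\dim V_T$.

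First consider the law $P_0$ under which $W$ and $Y$ are independent, with their true marginals. A $[\cdot]_1$-ball of radius $r$ in $\mathbb R^m$ has volume at most $(2er)^m$. This has two consequences.

* At most $(21e)^m\le58^m$ lattice points satisfy $[z_t'-y]_1\le10\rho$.
* Suppose a fixed $y$ is farther than $\Lambda\rho$ from a fixed subspace. Given the restriction of $W$ to that subspace, $Wy$ has density at most $(\sqrt{2\pi}\Lambda\rho)^{-m}$. So the event $[z_t''-Wy]_1\le10\rho$ has conditional probability at most $(22/\Lambda)^m$.

Take a union bound over the first $j$ adjoined points and their query indices. Since $T\le e^{7m}$,

$$
P_0(J\ge j)\le\big[T(58\cdot22/\Lambda)^m\big]^j\le e^{-2mj}.
$$

Hence $E_0e^{mJ}\le2$. The entropy inequality $E_P\,g\le\mathrm{KL}(P\|P_0)+\ln E_0e^g$ then gives $m\,EJ\le I(W;Y)+1$, where $I$ denotes mutual information.

The Gaussian logarithmic Sobolev inequality (Gross 1975) states that a law with density $\lambda$ relative to the standard Gaussian has relative entropy at most $\frac12E_\lambda|\nabla\ln\lambda|^2$. Apply it to the posterior of $\Gamma$ given $(u,Y)$.

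The gradient of the log-likelihood is $\sum_t2\zeta_t\nabla_\Gamma H(x^t)$, a sum of martingale differences. Because $[y]_2\le1$, the value $H(x)$ is $(\alpha/\sqrt m)$-Lipschitz in $\Gamma$ for the Frobenius norm. Therefore $I(W;Y)\le I(W;Y\mid u)\le T\alpha^2/m$. By (10),

$$
EJ/m\le Cc_1^2+m^{-2}. \tag{12}
$$

**Step 3: Little is learned about $u$.** The standard Gaussian tail bounds give $P(\|W\|_{\rm op}>3)\le e^{-m/2}$ and $P([u]_2>2)\le e^{-m/2}$. In this step, condition on a matrix $W$ with $\|W\|_{\rm op}\le3$.

The value $H(x^t)$ is Lipschitz in $u$. Wherever it is differentiable in $u$, any minimizer $y$ satisfies

$$
\nabla_uH(x^t)=\frac{\alpha\rho}m\,\big(1-\psi'(\Psi-\ell)\big)\,y.
$$

Suppose that $[u]_2\le2$ and that this gradient is nonzero. Then $\Psi<\ell+\rho\le7\rho$, so (11) gives $[z'_t-y]_1+[z_t''-Wy]_1\le8\rho$. Rounding $y$ to the lattice adds at most $2\rho$ to this sum, and so produces a point of $\mathcal Y_t$. Hence $y$ lies within $(\Lambda+1)\rho$ of $V_t$.

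Let $\Pi_t$ be the orthogonal projection onto $V_t^\perp$, and define the martingale

$$
M_t=\sum_{i\le t}2\zeta_i\,\Pi_i\nabla_uH(x^i).
$$

When $[u]_2>2$, we use the crude bound $|\nabla_uH|^2\le\alpha^2\rho^2/m$. Since $e^{-m/2}\le\rho^2$ for large $d$, (10) gives

$$
E|M_T|^2\le CT\alpha^2\rho^4/m\le Cc_1^2m. \tag{13}
$$

Write $E_t$ for expectation given $(W,Y_1,\dots,Y_t)$. Let $o$ be a unit vector orthogonal to $V_t$ and determined by these variables. The derivative along $o$ of the log posterior density of $u$ is $o^\top(M_t-u)$. The likelihood is bounded and Lipschitz in $u$, so integration by parts gives

$$
E_t[o^\top u]=E_t[o^\top M_t],\qquad E_t[(o^\top u)^2]=1+E_t[(o^\top u)(o^\top M_t)]. \tag{14}
$$

The second identity implies $E_t(o^\top u)^2\le2+E_t(o^\top M_t)^2$. Apply it to an orthonormal basis of $V_{t+1}\cap V_t^\perp$, which is determined at time $t$. For these vectors $o^\top M_t=o^\top M_T$, because later increments of $M$ are orthogonal to $V_{t+1}$. Summing over $t$,

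$$
E|u-\Pi_Tu|^2\le2EJ+E|M_T-\Pi_TM_T|^2.
$$

Let $\hat u=E_Tu$. The first identity in (14) gives $\Pi_T\hat u=E_T[\Pi_TM_T]$. Jensen's inequality, applied to both components, yields $E|\hat u|^2\le2EJ+E|M_T|^2$. Averaging over $W$ and using (12) and (13),

$$
E\big\{[\hat u]_2^2;\ \|W\|_{\rm op}\le3\big\}\le Cc_1^2+2m^{-2}. \tag{15}
$$

**Step 4: The resulting error.** Let

$$
\mathcal K=\{y\in[-1,1]^m:\ Wy\in[-1,1]^m\},\qquad \tau=\max_{y\in\mathcal K}\langle u,y\rangle.
$$

Šidák's (1967) inequality states that the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. If $\|W\|_{\rm op}\le3$, then $\mathcal K$ has Gaussian measure at least $(0.682\cdot0.261)^m\ge0.178^m$. Its volume is thus at least $(0.178\sqrt{2\pi})^m$.

Urysohn's inequality states that the spherical average of the support function of a convex body is at least the radius of the ball of equal volume. The unit ball has volume at most $(2\pi e/m)^{m/2}$, and $E|u|\ge\sqrt{2m/\pi}$. Hence, when $\|W\|_{\rm op}\le3$,

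$$
E[\tau\mid W]\ge0.178\sqrt{2/(\pi e)}>1/12. \tag{16}
$$

Suppose now that $[u]_2\le2$, so that $2\rho\le\ell\le6\rho$. For $y\in\mathcal K$, the point $z=(y,Wy)$ is attainable and has $\Psi=0$. Thus $H^*\ge-\alpha\rho(4-\tau)$.

Let $\hat z=z(\hat x)$. We define a vector $y^\circ\in[-1,1]^m$, depending only on $(W,Y)$, in two cases.

* If $\min_y\Psi(\hat z,y)>5\rho$, put $y^\circ=0$. By (11), $\min_yF(\hat z,y)\ge4\rho$.
* Otherwise, let $y^\circ$ be $\hat z'$ clipped to $[-1,1]^m$. By (11), $\min_yF(\hat z,y)\le6\rho$, and a minimizer $y$ satisfies $[y^\circ-y]_1\le[\hat z'-y]_1\le7.5\rho$. Therefore $[y^\circ-y]_2^2\le15\rho$.

Since $F\ge\ell$, in both cases $\min_yF(\hat z,y)\ge\rho(4-\langle u,y^\circ\rangle-8\sqrt\rho)$. It follows that

$$
H^*-H(\hat x)\ge\alpha\rho\,\big(\tau-\langle u,y^\circ\rangle-8\sqrt\rho\big)\qquad\text{when }[u]_2\le2.
$$

The error is always nonnegative, so we may integrate this bound over the event $\{\|W\|_{\rm op}\le3,\ [u]_2\le2\}$ alone. Dropping the restriction on $u$ costs at most $2e^{-m/4}$ inside the bracket, because $|\tau-\langle u,y^\circ\rangle|\le2[u]_2$. Also $E_T\langle u,y^\circ\rangle\le[\hat u]_2$. By (15) and (16),

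$$
\frac{E[H^*-H(\hat x)]}{\alpha\rho}\ge\frac{1-e^{-m/2}}{12}-\sqrt{Cc_1^2+2m^{-2}}-8\sqrt{\rho_0}-2e^{-m/4}.
$$

Since $m\ge\rho_0^{-4}/7$, the right side is at least $1/24$ when $c_1$ and $\rho_0$ are small enough. □

## 6. Conclusion

In the ranges of Corollary 1, Dirichlet model-based search with a unit-shift estimator is minimax optimal for concave resource allocation, up to absolute constants. The same formula shows how the cost depends on the number of activities, the number of budgets, smoothness, and the quality of common random numbers.

Some restriction on $T$ is necessary. Under independent noise, the $\tilde O(d^{3/2}/\sqrt T)$ error of second-order methods eventually becomes smaller than our bound. We have not located that transition. Nor have we determined the minimax error under CRN when $\beta<2$ and $n_T\gg d$. Finally, the algorithm uses $\omega$ and $\beta$ to set its parameters, and the cost of learning them remains open.

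## References

Achddou J, Cappé O, Garivier A (2022) Stochastic direct search method for blind resource allocation. arXiv:2210.05222.

Akhavan A, Chzhen E, Pontil M, Tsybakov AB (2022) A gradient estimator via L1-randomization for online zero-order optimization with two point feedback. *Adv. Neural Inform. Processing Systems* 35.

Arias-Castro E, Candès EJ, Davenport MA (2013) On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59(1):472–481.

Audibert J-Y, Bubeck S (2009) Minimax policies for adversarial and stochastic bandits. *Proc. Conf. Learning Theory*.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1):48–77.

Bakhtiari A, Jamieson K, Lattimore T, Ratliff L (2026) Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

Duchi JC, Jordan MI, Wainwright MJ, Wibisono A (2015) Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inform. Theory* 61(5):2788–2806.

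Flaxman AD, Kalai AT, McMahan HB (2005) Online convex optimization in the bandit setting: Gradient descent without a gradient. *Proc. ACM–SIAM Sympos. Discrete Algorithms*, 385–394.

Gross L (1975) Logarithmic Sobolev inequalities. *Amer. J. Math.* 97(4):1061–1083.

Lam H, Zhang J (2021) Distributionally constrained black-box stochastic gradient estimation and optimization. arXiv:2105.09177.

Lattimore T, György A (2023) A second-order method for stochastic bandit convex optimisation. arXiv:2302.05371.

L'Ecuyer P, Yin G (1998) Budget-dependent convergence rate of stochastic approximation. *SIAM J. Optim.* 8(1):217–247.

Rajaraman N (2026) The price of hidden curvature. Preprint on lower bounds for bandit convex optimization (cited from memory).

Saha A, Tewari A (2011) Improved regret guarantees for online smooth convex optimization with bandit feedback. *Proc. Internat. Conf. Artificial Intelligence Statist.*, 636–642.

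Sethuraman J (1994) A constructive definition of Dirichlet priors. *Statist. Sinica* 4(2):639–650.

Šidák Z (1967) Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.* 62(318):626–633.

Zhou E, Bhatnagar S (2018) Gradient-based adaptive stochastic search for simulation optimization over continuous space. *INFORMS J. Comput.* 30(1):154–167.

Zhou E, Hu J (2014) Gradient-based adaptive stochastic search for non-differentiable optimization. *IEEE Trans. Automatic Control* 59(7):1818–1832.

Zrnic T, Mazumdar E (2022) A note on zeroth-order optimization on the simplex. arXiv:2208.01185.
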